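\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=1.2in]{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Hel}{\mathrm{Hel}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\avg}{\operatorname{avg}_m}

\begin{document}

\title{\textbf{Resolution Limits for Degree Corrected Blockmodels in Multi-Layer Networks}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Multi-layer blockmodels can give a node one degree parameter, or a separate one in each layer. Paul and Chen derived four likelihood quality functions from such models and asked whether they have a resolution limit. We show that they do, even when the number of communities is known. In a sparse model with $N$ nodes, $o(N)$ layers of equal size, one large community and two isolated modules, all four fail if the modules contain fewer than $cN$ edges, and approximately recover them above $CN$ edges. We then find, up to constant factors, how many edges any method needs to separate two modules of comparable size when their union of $n$ nodes is given. The model is Poisson with $M$ layers and bounded parameters, and the lower bounds take $n$ to be a power of two. Let $\lambda$ be the contrast between the modules and $\delta$ the relative variation of the degree parameters across layers. When $\delta^2/\lambda$ is below a small constant, the answer is $n/\lambda^2$ for assortative layers and $(n+\sqrt{Mn})/\lambda^2$ for arbitrary layers. When $\delta^2/\lambda$ is above a large constant, these grow by $\sqrt{MJ}/\lambda$ and $M^{3/4}J^{1/4}/\lambda$ respectively, where $J=\min\{n,\delta^2/\lambda\}$. The additional terms dominate only when the modules have $O(1)$ edges per layer. The matching estimators use exhaustive search.
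\end{abstract}

\section{Introduction}

A multi-layer network records several relations, or several time windows, on one set of nodes. A node that is busy in one layer may be quiet in another, and a model for the communities has to allow for this. \citet{pc16} proposed two options. Shared degree (SD) models give each node one degree parameter, and independent degree models give it one per layer. The block matrix may in turn be common to the layers or vary freely. This yields four blockmodels, called SD-RMLSBM, SD-MLSBM, DC-RMLSBM and DC-MLSBM, and four likelihood quality functions. Here DC marks independent degrees and R marks a common block matrix.

Modularity can merge well separated modules that have fewer than about the square root of the total number of edges \citep{fb07}. Paul and Chen left open whether their likelihood quality functions have such a resolution limit. We answer this question. We then ask how far the limit could be lowered by any other method, and how much of it is caused by the independent degrees.

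For a single layer, the degree corrected likelihood of \citet{kn11} is consistent when the community proportions are fixed \citep{zlz12}. Resolution limits are known for criteria that penalize the number of blocks \citep{peixoto13,pr26}. The limit found here involves no penalty. It comes from the fact that random graphs have partitions of positive modularity \citep{gsa04,ms20}.

For many layers, \citet{tcm17} studied the smallest community visible in the spectrum of the aggregated graph. \citet{bc20} gave recovery conditions for sparse layers with shared degrees. \citet{ala25} allowed independent degrees, with a guarantee that requires logarithmic degrees in every layer. The closest result to our second question is that of \citet{lzz24}. For two communities on $n$ nodes, without degree parameters and at constant contrast, they showed that the statistical threshold is of order $n$ edges in total. They assumed that the number of edges per layer diverges. That assumption can fail for small modules in a network with many layers, even if every layer of the whole network is large.

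Two of our tools come from other areas. In testing conditional independence of binary variables, \citet{cdks18} showed that strata with at most three observations can be made uninformative by matching moments, and they used a statistic built from four observations. Their categories are observed, whereas ours form the unknown partition. \citet{kong20} used the multiplicativity of the determinant to reward correct labels.

Our results are as follows.
\begin{itemize}
\item In a sparse three-community model with $N$ nodes, $o(N)$ equal layers and known number of communities, all four quality functions have a resolution limit of order $N$ edges (Theorem \ref{t:lik}).
\item For two modules of comparable size with known union, Poisson edges and bounded parameters, we prove lower bounds for all methods (Theorem \ref{t:low}, for sizes that are powers of two) and matching upper bounds (Theorem \ref{t:up}). The bounds track the size, the number of layers, the contrast $\lambda$ and the degree variation $\delta$ together. Independent degrees change the answer by at most a constant factor until $\delta$ reaches the order $\sqrt\lambda$. Beyond that order their cost is governed by the ratio $\delta^2/\lambda$.
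\end{itemize}

Section 2 treats the quality functions and Section 3 treats arbitrary methods. Section 4 discusses the scope of the results. The proofs are in the Appendix.

\section{Resolution limit of the likelihood quality functions}

We write $\avg$ for the average over the layers $m=1,\dots,M$, and $H$ for entropy. For a labeling $\sigma$ of the nodes, let $e^{(m)}_{ql}$ be the number of edges between groups $q$ and $l$ in layer $m$, counted twice if $q=l$. If the layer has $L^{(m)}$ edges, then $P^{(m)}=(e_{ql}^{(m)}/2L^{(m)})_{q,l}$ is a symmetric probability matrix. Let $p^{(m)}$ be its marginal, and put $\bar P=\avg P^{(m)}$ and $\bar p=\avg p^{(m)}$. Up to additive constants and a factor $M$, the four quality functions of \citet[Section 4.1]{pc16} are
\begin{equation}\label{Q}
Q(\sigma)=2H_1-H_2,\quad
H_1=\begin{cases}\avg H(p^{(m)})&\text{DC},\\ H(\bar p)&\text{SD},\end{cases}\quad
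H_2=\begin{cases}\avg H(P^{(m)})&\text{MLSBM},\\ H(\bar P)&\text{RMLSBM}.\end{cases}
\end{equation}
Their displayed sums run over $q\le l$. We count the pairs $(q,l)$ and $(l,q)$ separately, as in \citet{kn11} and in the update formulas of \citet[Section 5]{pc16}. This is the convention under which the sums are profile log-likelihoods.

Consider $N$ nodes divided by a labeling $z$ into two modules of $n/2$ nodes each and a background of $N-n$ nodes, where $2\le n\le N/2$. Each layer consists of $L$ independent edges. To draw an edge, choose one end uniformly from all nodes and the other uniformly from the same community. Loops and repeated edges are allowed. This is an SD-RMLSBM conditioned on the layer totals, so all four models are correctly specified.

Let $D=ML/N$. Every node has expected total degree $2D$, and the modules together contain $nD$ edges on average. Let $\operatorname{err}(\sigma)$ be the number of nodes misclassified by $\sigma$, minimized over permutations of the labels.

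\begin{thm}\label{t:lik}
There are absolute constants $c,C>0$ with the following property. Suppose that $N\to\infty$, $M=o(N)$ and $1\le D=o(N)$. Let $Q$ be any of the four functions in (\ref{Q}). With probability tending to one, every maximizer $\hat\sigma$ of $Q$ over labelings with three labels satisfies
\begin{itemize}
\item[(a)] $\operatorname{err}(\hat\sigma)\ge cN$, if $nD\le cN$;
\item[(b)] $\operatorname{err}(\hat\sigma)\le CN/D$, if $nD\ge CN$.
\end{itemize}
\end{thm}

In (b) the error is $o(n)$ as soon as $nD/N\to\infty$. The limit is therefore of order $N$ edges, which exceeds the square root $\sqrt{ND}$ of the number of edges in the network. For example, if $D$ is of order $\log^2N$, modules with a small multiple of $N/\log^2N$ nodes are not recovered, although they are connected components of the aggregated graph.

The reason is that merging the two modules costs about $\log2$ per module edge in log-likelihood. The label freed by the merger can be used to split the background, and this gains order $N$.

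\section{Minimax resolution limits}

\subsection{Model and risk}

Suppose a method has returned the union of two modules, and we wish to split it. We number its nodes $1,\dots,n$ and observe the edges among them. This is all the relevant information if the pair has no edges to the rest of the network. Our upper bounds apply whether or not it has such edges.

The labels form a vector $z\in\mathcal Z$, the set of vectors in $\{\pm1\}^n$ in which each sign occurs at least $n/4$ times. In layer $m$, the ordered pairs $(i,j)$ occur with independent Poisson multiplicities of mean
\begin{equation}\label{model}
\frac{\cL}{Mn^2}\,\theta^{(m)}_i\theta^{(m)}_j\pi^{(m)}_{z_iz_j},\qquad \theta_i^{(m)}=\theta_i\,(1+u_i^{(m)}),\qquad |u_i^{(m)}|\le\delta\le\tfrac12 .
\end{equation}
The layers are independent. Each $\pi^{(m)}$ is a symmetric $2\times2$ matrix. Its entries and the $\theta_i$ lie in $[1/2,2]$. Orientations carry no information, because the means are symmetric. The expected total number of edges is of order $\cL$.

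A layer follows the Chung--Lu null model exactly when $\lambda_m:=\det\pi^{(m)}$ is zero, so $\lambda_m$ measures its contrast. For $0<\lambda\le1/100$ we use three nested classes.
\begin{itemize}
\item $\mathcal G(\delta)$ contains all parameters with $\avg|\lambda_m|\ge\lambda$.
\item $\mathcal A(\delta)$ is the assortative subclass, in which every $\lambda_m\ge0$.
\item $\mathcal R(\delta)$ is the subclass of $\mathcal A(\delta)$ in which $\pi^{(m)}$, and the sum of the $\theta_i^{(m)}$ over each module, do not depend on $m$.
\end{itemize}
Thus $\mathcal G(0)$ and $\mathcal G(\delta)$ are bounded versions of SD-MLSBM and DC-MLSBM. Likewise $\mathcal R(0)$ and $\mathcal R(\delta)$ are bounded assortative versions of SD-RMLSBM and DC-RMLSBM.

Put $\langle v,w\rangle=n^{-1}\sum_iv_iw_i$. The risk of an estimator $\hat\sigma\in\{\pm1\}^n$ is $\E[1-\langle\hat\sigma,z\rangle^2]$. Estimators may depend on $\cL$, $\lambda$ and $\delta$.

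\subsection{Lower and upper bounds}

\begin{table}[h]
\centering
\caption{Number of edges needed to separate two modules, with $J=\min\{n,\delta^2/\lambda\}$.}\label{tab}
\renewcommand{\arraystretch}{2.2}
\begin{tabular}{ccc}
\hline
Class & Small $\delta^2/\lambda$ & Large $\delta^2/\lambda$\\
\hline
$\mathcal R(\delta)$ or $\mathcal A(\delta)$ & $\dfrac n{\lambda^2}$ & $\dfrac n{\lambda^2}+\dfrac{\sqrt{MJ}}\lambda$\\
$\mathcal G(\delta)$ & $\dfrac{n+\sqrt{Mn}}{\lambda^2}$ & $\dfrac{n+\sqrt{Mn}}{\lambda^2}+\dfrac{M^{3/4}J^{1/4}}\lambda$\\
\hline
\end{tabular}
\end{table}

\begin{thm}\label{t:low}
There are absolute constants $c_0,C_0>0$ with the following property. Let $n\ge4$ be a power of two and let $M\ge1$. If $\cL$ is at most $c_0$ times an entry of Table \ref{tab}, then every estimator has worst-case risk at least $3/8$ on the corresponding class. The left column applies for every $\delta$, and the right column applies when $\delta^2\ge C_0\lambda$.
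\end{thm}

\begin{thm}\label{t:up}
For every $\epsilon>0$ there are $c_\epsilon,C_\epsilon>0$ with the following property. Let $n\ge4$ and $M\ge1$. If $\cL$ is at least $C_\epsilon$ times an entry of Table \ref{tab}, then some estimator has worst-case risk at most $\epsilon$ on the corresponding class. The left column applies when $\delta^2\le c_\epsilon\lambda$, and the right column applies when $\delta^2\ge\lambda$.
\end{thm}

We note three consequences.
\begin{itemize}
\item Multiplying $\delta$ by a constant near $\sqrt\lambda$ can raise the required number of edges by an unbounded factor. For assortative layers the requirement goes from being free of $M$ to growing like $\sqrt M$.
\item For $C_0\le\delta^2/\lambda\le n$, the additional terms are $\sqrt M\,\delta\,\lambda^{-3/2}$ and $M^{3/4}\delta^{1/2}\lambda^{-5/4}$. They do not depend on $n$, although the model has $Mn$ degree parameters.
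\item Fix $\lambda$ and $\delta$ with $\delta^2\ge C_0\lambda$, and let $\cL=nD$ with $D$ above a large constant. The smallest resolvable $n$ has order $1$ in $\mathcal R(0)$ and $1+\sqrt M/D$ in $\mathcal R(\delta)$. It has order $1+M/D^2$ in $\mathcal G(0)$ and $1+M/D^2+M^{3/4}/D$ in $\mathcal G(\delta)$. None of these involves the size $N$ of the surrounding network, in contrast with the limit $N/D$ of Theorem \ref{t:lik}.
\end{itemize}

\subsection{The role of $\delta^2/\lambda$}

Suppose that the degree parameters fluctuate along a sign vector with variance of order $\lambda$. In the aggregated graph this looks like a pair of modules with contrast of order $\lambda$. A total variance of $\delta^2$ can be spread over about $\delta^2/\lambda$ orthogonal directions. Our constructions do this in such a way that all sign patterns on that many groups of nodes look alike. The true pattern then shows only in layers with at least two edges or, in $\mathcal G(\delta)$, at least four.

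The upper bound shows that no more can be hidden. A screening step reduces the $2^n$ partitions to a list of size $\exp(O(J))$. A second step chooses from this list, using the layers with at least two or four edges.

\section{Discussion, limitations, and conclusions}

The four likelihood quality functions have a resolution limit that knowledge of the number of communities does not remove. Its dependence on $N$ is a property of these criteria. Once the union of two modules is given, what remains is the limit in Table \ref{tab}, and no method can lower its order. The table also makes precise the observation of \citet{pc16} that shared degrees help in sparse networks. An additional term in the right column can exceed the left column only if it is at most $M$. In this setting, therefore, the gain is more than a constant factor only when the modules have $O(1)$ edges per layer.

\subsection*{Limitations}

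Theorem \ref{t:lik} concerns global maximizers in one family of networks, and says nothing about where local search stops. Theorems \ref{t:low} and \ref{t:up} concern two modules with known union, Poisson edges and layers of comparable density. Finding the union is a separate problem. We have not optimized the constants, and we locate the transition in $\delta$ only between two multiples of $\sqrt\lambda$. Our estimators search exhaustively. The low-degree lower bound of \citet{lzz24} suggests that efficient methods need more edges in $\mathcal G(\delta)$.

\section{Appendix}

The letters $c,C$ denote positive absolute constants that may change from line to line, and subscripts show any further dependence. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. The squared Hellinger distance is $\Hel^2(f,g)=\int(\sqrt f-\sqrt g)^2$. It is subadditive over products, and $\TV\le\Hel$.

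\subsection{Proof of Theorem \ref{t:lik}}

\paragraph{Step 1: a uniform bound.}
For a fixed $\sigma$ let $P^\circ=\E P^{(m)}$. Its marginal $p^\circ$ is the vector of group proportions. Define
\[
f_\sigma(i,j)=\frac{P^\circ_{\sigma_i\sigma_j}}{N^2p^\circ_{\sigma_i}p^\circ_{\sigma_j}},\qquad
W_\sigma=\frac1{ML}\sum_{\text{edges }e}\log\big(N^2f_\sigma(e)\big),\qquad
\Delta_\sigma=\avg\KL(P^{(m)}\|P^\circ).
\]
Each row of $f_\sigma$ sums to $1/N$, and $f_z$ is the true law of an edge.

We have $-H_2=\sum\bar P\log P^\circ+A_2$, where $A_2$ is either $\Delta_\sigma$ or $\KL(\bar P\|P^\circ)$. Similarly $-H_1=\sum\bar p\log p^\circ+A_1$, with the corresponding divergences of the marginals. By convexity and data processing, $A_1,A_2\in[0,\Delta_\sigma]$. Hence
\begin{equation}\label{QW}
-2\Delta_\sigma\le Q(\sigma)-W_\sigma\le\Delta_\sigma .
\end{equation}

\citet{agrawal20} proved that the empirical law $\hat P$ of $L$ independent draws from a law $P$ on $k$ points satisfies $\E\exp(t\,\KL(\hat P\|P))\le(1-t/L)^{-(k-1)}$ for $0\le t<L$. Symmetrizing $\hat P$ does not increase its divergence from a symmetric $P$. With $k=9$ and $t=L/2$ this gives
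\begin{equation}\label{mgf}
\E\exp(ML\Delta_\sigma/2)\le2^{8M}.
\end{equation}
Also
\[
\E\exp\big(ML(W_\sigma-W_z)/2\big)=\big(1-\Hel^2(f_\sigma,f_z)/2\big)^{ML}\le\exp\big(-ML\,\Hel^2(f_\sigma,f_z)/2\big).
\]
Let $\mathcal S$ be a fixed set of labelings containing $z$. Apply Markov's inequality to both bounds, take a union over $\mathcal S$, and use (\ref{QW}). With probability at least $1-2e^{-\sqrt N}$,
\begin{equation}\label{unif}
Q(\sigma)-Q(z)+\Hel^2(f_\sigma,f_z)\le\frac{8\log|\mathcal S|+8\sqrt N+36M}{DN}\qquad\text{for all }\sigma\in\mathcal S.
\end{equation}

\paragraph{Step 2: part (b).}
Take $\mathcal S$ to be all labelings. Then (\ref{unif}) gives $\Hel^2(f_{\hat\sigma},f_z)\le C/D$. Call node $i$ bad if the laws $Nf_{\hat\sigma}(i,\cdot)$ and $Nf_z(i,\cdot)$ are at total variation distance at least $1/2$. There are at most $4N\,\Hel^2(f_{\hat\sigma},f_z)\le4CN/D$ bad nodes.

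The first law depends only on $\hat\sigma_i$. The second is uniform on the community of $i$. Two good nodes with the same label therefore lie in the same community. If $nD>8CN$, every community contains a good node. The three labels then correspond bijectively to the three communities on the good nodes, and $\operatorname{err}(\hat\sigma)\le4CN/D$.

\paragraph{Step 3: a split of the background.}
Fix disjoint subsets $U_+$ and $U_-$ of the background, each of size $\lfloor(N-n)/4\rfloor$, and label them $+1$ and $-1$. Let $U$ be their union and $V$ the rest of the background. For $v\in V$, let $X_v$ be the sum of the labels at the far ends of the edges from $v$ to $U$, over all layers. Give $v$ the label $\sgn X_v$, with ties broken by independent fair coins. Give both modules the third label. Call the result $\sigma^\circ$.

Let $\mathcal F$ record all edges, except that an end in $U$ is recorded only as lying in $U$. Given $\mathcal F$, the labels of the edge ends in $U$ are independent fair signs. Different $X_v$ use different edges, so the labels $(\sigma^\circ_v)_{v\in V}$ are also independent fair signs given $\mathcal F$.

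Let $Y$ be the sum of $\sigma_i^\circ\sigma_j^\circ$ over the background edges $(i,j)$. It has three parts.
\begin{itemize}
\item The edges between $U$ and $V$ contribute $\sum_v|X_v|$. Each $X_v$ is a sum of independent symmetric variables in $\{0,\pm1\}$, with $\mu=\E X_v^2\asymp D$ and $\E X_v^4\le\mu+3\mu^2$. H\"older's inequality gives $\E|X_v|\ge\mu^{3/2}(\mu+3\mu^2)^{-1/2}\ge c\sqrt D$. Replacing one edge changes $\sum_v|X_v|$ by at most $2$, so its variance is $O(ND)$ by the Efron--Stein inequality.
\item The edges inside $U$ contribute a centered sum with variance at most $ND$.
\item Loops in $V$ contribute a nonnegative amount. Given $\mathcal F$, the other edges inside $V$ contribute a centered sum whose variance is the sum of the squared edge multiplicities. That sum has expectation $O(ND+D^2)=O(ND)$.
\end{itemize}
Hence $Y\ge cN\sqrt D$ with probability tending to one.

Let $\alpha_m$ be the fraction of the edges of layer $m$ that lie in the modules, and put $\bar\alpha=\avg\alpha_m$ and $L_m'=(1-\alpha_m)L$. Let $b_m$ be the mean label of the $2L_m'$ background edge ends in layer $m$, with $b_m=0$ if there are none. If $k_v^{(m)}$ is the degree of $v$ in layer $m$, then
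\[
\E[(2L_m'b_m)^2\mid\mathcal F]\le4L_m'+2\sum_{v\in V}(k_v^{(m)})^2 .
\]
Given $L'_m$, the right side has mean $O(L_m'+L_m'^2/N)$. Consequently
\begin{equation}\label{bal}
\E[(1-\alpha_m)b_m^2]\lesssim1/L+1/N=o(1/D).
\end{equation}

\paragraph{Step 4: part (a).}
Let $H_b$ be the binary entropy, and let $r=Y/((1-\bar\alpha)ML)$. For the labeling $\sigma^\circ$,
\begin{align*}
H(p^{(m)})&\ge H_b(\alpha_m)+(1-\alpha_m)(\log2-b_m^2),\\
H(\bar P)&\le H_b(\bar\alpha)+(1-\bar\alpha)(2\log2-r^2/2).
\end{align*}
The first line bounds a divergence from the uniform law by the $\chi^2$ divergence. The second applies Pinsker's inequality to the product of the two labels of a background edge. Moreover $H_b(\bar\alpha)-\avg H_b(\alpha_m)\le\Delta_z$ by data processing. By concavity, each version of $Q$ is at least $2\avg H(p^{(m)})-H(\bar P)$. Therefore
\[
Q(\sigma^\circ)\ge H_b(\bar\alpha)-2\Delta_z+\tfrac12(Y/ML)^2-2\avg(1-\alpha_m)b_m^2 .
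\]
For the labeling $z$ the matrices $P^{(m)}$ are diagonal, so
\[
Q(z)\le2H(\bar p)-\avg H(p^{(m)})\le H(\bar p)+\Delta_z\le H_b(\bar\alpha)+\bar\alpha\log2+\Delta_z .
\]
By (\ref{mgf}) and Jensen's inequality, $\E\Delta_z\lesssim1/L=o(1/D)$. When $nD\le N$, Chebyshev's inequality gives $\bar\alpha=n/N+o_p(1/D)$. Combine these facts with (\ref{bal}) and the bound on $Y$. There is an absolute $c_1>0$ such that, if $nD\le c_1N$, then $Q(\sigma^\circ)-Q(z)\ge c_1/D$ with probability tending to one.

Finally apply (\ref{unif}) to $\mathcal S=\{\sigma:\operatorname{err}(\sigma)\le c_2N\}$. Here $\log|\mathcal S|\le\log6+N(H_b(c_2)+c_2\log2)$. For a small absolute $c_2$, every $\sigma\in\mathcal S$ has $Q(\sigma)-Q(z)\le c_1/(2D)$. So no maximizer lies in $\mathcal S$. \qed

\subsection{Proof of Theorem \ref{t:low}}

Put $x=\cL/M$ and $\tau=\lambda/4$. Let $B$ be a power of two with $2\le B\le n/2$. Divide the nodes into $B$ equal groups, and let $a(i)$ be the group of $i$. Divide each group into two halves, marked by $t_i=\pm1$. For $\zeta\in\{\pm1\}^B$ set
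\[
z_i=t_i\,\zeta_{a(i)} .
\]
Each $z$ of this form is exactly balanced. Write $\zeta^a$ for $\zeta$ with coordinate $a$ reversed.

In each construction $\zeta$ is uniform and $\theta_i=1$. Given $\zeta$, the layers are independent, with means $xn^{-2}f(i,j)$ for independent copies of a random function $f$. We list the edges of a layer in random order. As reference law we take a Poisson($x$) number $\ell$ of independent uniform ordered pairs $e_1,\dots,e_\ell$. The density of one layer with respect to this law is
\begin{equation}\label{dens}
q_\zeta=\E_f\Big[e^{-x(\bar f-1)}\prod_{s=1}^\ell f(e_s)\Big],\qquad \bar f=n^{-2}\sum_{i,j}f(i,j).
\end{equation}

\begin{lem}\label{l:ass}
Suppose that $M\,\Hel^2(q_\zeta,q_{\zeta^a})\le1/256$ for all $\zeta$ and $a$, and that the random parameters lie in a given class with probability at least $15/16$. Then every estimator has worst-case risk at least $3/8$ on that class.
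\end{lem}

\begin{proof}
This is Assouad's argument. Let $s_a\in[-1,1]$ be the mean of $\hat\sigma_it_i$ over group $a$, so that $\langle\hat\sigma,z\rangle=B^{-1}\sum_as_a\zeta_a$. The laws of the data under $\zeta$ and $\zeta^a$ are within $1/16$ in total variation. Pairing $\zeta$ with $\zeta^a$ gives $|\E s_as_b\zeta_a\zeta_b|\le1/16$ for $a\ne b$. The Bayes risk is thus at least $1-1/B-1/16\ge7/16$. Parameters outside the class account for at most $1/16$ of it.
\end{proof}

\begin{lem}\label{l:sparse}
Let $x\le1$ and $r\in\{2,4\}$. Suppose that $c\le f\le C$, and that $f(i,j)$ is a function of $a(i),z_i,a(j),z_j$ and of random variables whose law does not involve $\zeta$. Suppose also that some function $q_0$, not depending on $\zeta$, satisfies
\[
|q_\zeta-q_0|\le C^{\ell+1}\beta\,x^{(r-\ell)_+}\qquad\text{for all }\zeta .
\]
Then $\Hel^2(q_\zeta,q_{\zeta^a})\lesssim\beta^2x^r/B$.
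\end{lem}

\begin{proof}
Exchanging the two halves of group $a$ carries $q_\zeta$ to $q_{\zeta^a}$. The two densities therefore agree unless some edge meets group $a$. Given $\ell$, this has reference probability at most $2\ell/B$. We also have $q_\zeta\ge c^{\ell+1}$ and $(\sqrt q-\sqrt{q'})^2\le(q-q')^2/q$. Hence
\[
\Hel^2(q_\zeta,q_{\zeta^a})\le\sum_{\ell\ge1}\frac{x^\ell}{\ell!}\,\frac{2\ell}B\,C^{\ell+1}\beta^2x^{2(r-\ell)_+}\lesssim\frac{\beta^2x^r}B.\qedhere
\]
\end{proof}

We give one construction for each term in Table \ref{tab}. This suffices, because each entry is a sum of at most three terms.

\paragraph{The term $n/\lambda^2$.}
Take $B=n/2$ and $f(i,j)=1+\tau z_iz_j$. The block matrix has determinant $4\tau=\lambda$, so this lies in $\mathcal R(0)$. Reversing $\zeta_a$ changes $f$ by $2\tau$ on a fraction $O(1/n)$ of the pairs. The squared Hellinger distance between Poisson laws is at most the squared difference of the square roots of their means. So $M\,\Hel^2\lesssim\cL\lambda^2/n$, and Lemma \ref{l:ass} applies when $\cL\le cn/\lambda^2$.

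\paragraph{The term $\sqrt{Mn}/\lambda^2$.}
Let $\cL\le c\sqrt{Mn}/\lambda^2$. If $x\tau^2>1$, substituting $M<\cL\tau^2$ gives $\cL\le c^2n/\lambda^2$, which is covered above. So assume $x\tau^2\le1$.

Take $B=n/2$ and $f(i,j)=1\pm\tau z_iz_j$, with a fair sign in each layer. This lies in $\mathcal G(0)$, and $\bar f=1$. By the inequality of arithmetic and geometric means, $q_\zeta\ge(1-\tau^2)^{\ell/2}$. Put $x'=x(1-\tau^2)^{-1/2}\le x+1$. Summing the Poisson series shows that the reference mean of $q_\zeta q_{\zeta'}(1-\tau^2)^{-\ell/2}$ is $e^{x'-x}\cosh(x'\tau^2\langle z,z'\rangle^2)$. For $\zeta'=\zeta^a$ we have $\langle z,z'\rangle=1-4/n$. Therefore
\[
\Hel^2(q_\zeta,q_{\zeta^a})\le2e\big\{\cosh(x'\tau^2)-\cosh\big(x'\tau^2(1-4/n)^2\big)\big\}\lesssim x^2\tau^4/n .
\]
Thus $M\,\Hel^2\lesssim\cL^2\lambda^4/(Mn)$, and Lemma \ref{l:ass} applies.

\medskip
For the two remaining terms, let $C_0=2\cdot10^5$ and let $B$ be the largest power of two not exceeding $\min\{n/2,\,10^{-5}\delta^2/\lambda\}$. Then $B\ge2$ and $B\asymp J$.

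\paragraph{The term $\sqrt{MJ}/\lambda$.}
Let $\cL\le c\sqrt{MB}/\lambda$. If $x>1$, then $M<\cL$ gives $\cL\le c^2n/\lambda^2$. So assume $x\le1$.

In each layer draw $y$ uniformly from the vectors in $\{\pm1\}^B$ with sum zero. Put $\kappa=\sqrt{\tau(B-1)}\le\delta$ and
\[
f(i,j)=(1+\kappa z_iy_{a(i)})(1+\kappa z_jy_{a(j)})(1+\tau z_iz_j).
\]
The numbers $u_i=\kappa z_iy_{a(i)}$ sum to zero over each module. So this lies in $\mathcal R(\delta)$, and $\bar f=1$.

For $a\ne b$ we have $\E y_ay_b=-1/(B-1)$. If $i$ and $j$ are in different groups, it follows that
\[
\E f(i,j)=(1-\tau z_iz_j)(1+\tau z_iz_j)=1-\tau^2 .
\]
If they are in the same group, $\E f(i,j)=(1+\kappa^2t_it_j)(1+\tau t_it_j)$. Hence $q_\zeta$ does not depend on $\zeta$ when $\ell\le1$.

For $\ell\ge2$, dropping the factors $1+\tau z_iz_j$ changes (\ref{dens}) by at most $C^\ell\tau$. Let $i_1,\dots,i_{2\ell}$ be the edge ends. What remains is
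\[
\sum_{I\subseteq\{1,\dots,2\ell\}}\kappa^{|I|}\,\mu_{k(I)}\prod_{s\in I}z_{i_s},\qquad \mu_k=\E y_1\cdots y_k,
\]
where $k(I)$ is the number of groups that occur an odd number of times among $(i_s)_{s\in I}$. The terms with $k(I)=0$ do not depend on $\zeta$. The terms with odd $k(I)$ vanish by symmetry.

For $2\le k\le B$, the identity $\E[y_1\cdots y_{k-1}\sum_by_b]=0$ gives $B\mu_k=(k-1)(\mu_k-\mu_{k-2})$. So $|\mu_k|\le2k/B$. The terms with $k(I)\ge2$ have $|I|\ge2$, and their total is at most $4^\ell\kappa^2\cdot4\ell/B\le C^\ell\tau$ in absolute value.

Lemma \ref{l:sparse}, with $r=2$ and $\beta=\lambda$, now gives $M\,\Hel^2\lesssim\cL^2\lambda^2/(MB)$. Lemma \ref{l:ass} applies.

\paragraph{The term $M^{3/4}J^{1/4}/\lambda$.}
Let $\cL\le cM^{3/4}B^{1/4}/\lambda$. If $x>1$, then $M^3\le\cL^2M$ gives $\cL\le c^2\sqrt{Mn}/\lambda^2$. So assume $x\le1$.

We start from a mixture of Chung--Lu layers whose law does not involve $\zeta$. Let $\phi$ be the density on $\mathbb R$ with $\sqrt{\phi(t)}=\sqrt{3/\delta}\,(1-2|t|/\delta)_+$, and let $\nu$ be the product of $B$ copies of $\phi$. For $y\in\mathbb R^B$ put
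\[
f_y(i,j)=\exp(z_iy_{a(i)}+z_jy_{a(j)}).
\]
The density $\nu$ is invariant under sign changes of the coordinates. So if $y\sim\nu$, the density $q_0$ given by (\ref{dens}) does not depend on $\zeta$.

Next we write most of this mixture in terms of pairs of nearby layers. Let $h=\sqrt{\lambda/2}$ and $b=\operatorname{artanh}h\le2h$, and define
\[
\nu_1(y)=\min\{\nu(y+b\mathbf1),\nu(y-b\mathbf1)\},\qquad
\nu_0(y)=\nu(y)-\tfrac12\nu_1(y-b\mathbf1)-\tfrac12\nu_1(y+b\mathbf1).
\]
Both functions are nonnegative and supported in $[-\delta/2,\delta/2]^B$, and their integrals sum to one. The integral of $\nu_0$ is the total variation distance between the two translates of $\nu$. Since $\int((\sqrt\phi)')^2=12/\delta^2$,
\[
\Big(\int\nu_0\Big)^2\le B\,(2b)^2\,\frac{12}{\delta^2}\le\frac{96B\lambda}{\delta^2}\le\frac1{32^2}.
\]
For real $\xi$ put
\[
f_{y,\xi}(i,j)=f_y(i,j)\,\cosh^2 b\;\{1+\xi(z_i+z_j)+h^2z_iz_j\}.
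\]
Since $e^{\pm bz_i}=(1\pm hz_i)\cosh b$, we have $f_{y,\pm h}=f_{y\pm b\mathbf1}$. Hence $q_0$ also arises as follows. With the subprobability density $\nu_0(y)$, take $f=f_y$. With the subprobability density $\nu_1(y)$, take $f=f_{y,\xi}$, where $\xi=\pm h$ has a fair sign.

Our construction changes only the law of $\xi$. We let
\[
\xi=0,\ \sqrt2h,\ -\sqrt2h\qquad\text{with probabilities }\tfrac12,\ \tfrac14,\ \tfrac14 .
\]
The degree parameters are $e^{z_iy_{a(i)}}\in[1-\delta,1+\delta]$. The block matrix of $f_{y,\xi}$ has entries in $[1/2,2]$. Its determinant is $4(h^2-\xi^2)\cosh^4b$, which is at least $2\lambda$ in absolute value at all three values of $\xi$. By Markov's inequality, at least half of the layers come from $\nu_1$ with probability at least $15/16$. On that event the parameters lie in $\mathcal G(\delta)$.

The old and new laws of $\xi$ have the same first three moments. For $f=f_{y,\xi}$, the expression inside the expectation in (\ref{dens}) is a product of $\ell$ affine functions of $\xi$ and an exponential. The exponent is $x$ times an affine function of $\xi$, and all these affine functions have bounded coefficients. In a fourth derivative, at least $(4-\ell)_+$ differentiations fall on the exponential. The fourth derivative is therefore at most $C^{\ell+1}x^{(4-\ell)_+}$ in absolute value on $|\xi|\le\sqrt2h$. Taylor's theorem gives
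\[
|q_\zeta-q_0|\le C^{\ell+1}h^4x^{(4-\ell)_+}.
\]
Lemma \ref{l:sparse}, with $r=4$ and $\beta=\lambda^2$, gives $M\,\Hel^2\lesssim\cL^4\lambda^4/(M^3B)$. Lemma \ref{l:ass} completes the proof. \qed

\subsection{Proof of Theorem \ref{t:up}}

Let $p=1$ for the class $\mathcal A(\delta)$ and $p=2$ for $\mathcal G(\delta)$. We choose a small $\gamma<1/4$ depending on $\epsilon$, then a small $\eta\le\gamma$ depending on $\gamma$, and finally a large $C_\epsilon$. We set $c_\epsilon=\sqrt\eta$.

Let $d(\sigma)$ be the fraction of nodes at which $\sigma$ differs from $z$, minimized over the sign of $\sigma$. The loss is at most $4d(\sigma)$. It suffices to construct $\hat\sigma$ with $d(\hat\sigma)\le C\gamma$ with probability at least $1-3\eta$.

Products of vectors are entrywise, $\mathbf1_\pm$ are the indicators of the modules, and $\|v\|^2=\langle v,v\rangle$. Put $x=\cL/M$. Layer $m$ has a Poisson number $\ell_m$ of edges, with mean between $x/32$ and $18x$. After random ordering and orientation, its edges $(i_1,j_1),(i_2,j_2),\dots$ are independent and identically distributed given $\ell_m$. One such edge satisfies
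\begin{equation}\label{bil}
F_m(v,v'):=\E v_iv'_j=\frac{a_m(v)^{\top}\pi^{(m)}a_m(v')}{Z_m},\qquad
a_m(v)=\begin{pmatrix}\langle\theta^{(m)}\mathbf1_+,v\rangle\\ \langle\theta^{(m)}\mathbf1_-,v\rangle\end{pmatrix},
\end{equation}
where $Z_m=a_m(\mathbf1)^\top\pi^{(m)}a_m(\mathbf1)\asymp1$.

\paragraph{Step 1: a statistic of two edges.}
For two distinct edges $(i,j)$ and $(i',j')$ of layer $m$, the statistic $\sigma_i(\sigma_j-\sigma_{j'})$ has mean
\[
\Gamma_m(\sigma)=F_m(\sigma,\sigma)F_m(\mathbf1,\mathbf1)-F_m(\sigma,\mathbf1)^2=\lambda_m\,\frac{\det[a_m(\mathbf1),a_m(\sigma)]^2}{Z_m^2}.
\]
Let $e_\pm$ be the fraction of module $\pm$, weighted by $\theta^{(m)}$, on which $\sigma\ne z$. Expanding the determinant gives
\begin{equation}\label{gam}
\Gamma_m(\sigma)=\omega_m\lambda_m\,g_m(\sigma),\qquad g_m(\sigma)=(1-e_+-e_-)^2\in[0,1],
\end{equation}
where $\omega_m=4\langle\theta^{(m)},\mathbf1_+\rangle^2\langle\theta^{(m)},\mathbf1_-\rangle^2/Z_m^2\asymp1$. The weights lie in $[1/4,3]$, and each module has at least $n/4$ nodes. Hence
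\begin{equation}\label{gap}
1-g_m(\sigma)^2\asymp1-g_m(\sigma)\asymp\min\{e_++e_-,\,2-e_+-e_-\}\asymp d(\sigma).
\end{equation}

\paragraph{Step 2: dense layers.}
Suppose that $p=2$ and $x\ge x_0$, for a large $x_0$ depending on $\eta$. Let $k=\lfloor x/256\rfloor\ge1$, and call layer $m$ usable if $\ell_m\ge4k$. By Chebyshev's inequality, a layer is unusable with probability at most $\eta/2$. By Markov's inequality, with probability at least $1-\eta$,
\[
V:=\sum_{m\text{ usable}}\omega_m^2\lambda_m^2\ \ge\ \tfrac12\sum_m\omega_m^2\lambda_m^2\ \ge\ cM\lambda^2 .
\]
Condition on a set of usable layers for which this holds.

In each usable layer, form two independent averages of $k$ statistics from Step 1, using disjoint edges. Write them as $\Gamma_m(\sigma)+\xi_m$ and $\Gamma_m(\sigma)+\xi_m'$. The errors are centered and sub-Gaussian with variance proxy $C/k$. Let $\hat\sigma$ maximize the sum, over usable layers, of the products of the two averages.

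By (\ref{gam}) and (\ref{gap}), the mean of this score is $V$ at $z$ and at most $V(1-c\,d(\sigma))$ at $\sigma$. Its centered part is $\sum\Gamma_m(\sigma)(\xi_m+\xi'_m)+\sum\xi_m\xi_m'$. The first sum is sub-Gaussian with proxy $CV/k$. The second has independent centered terms of sub-exponential norm $O(1/k)$. Bernstein's inequality and a union over the $2^n$ labelings bound the centered part, with probability at least $1-\eta$, by
\[
C_\eta\big\{\sqrt{Vn/k}+(\sqrt{Mn}+n)/k\big\}.
\]
This is at most $\eta V$, because $kV\ge c\cL\lambda^2\ge cC_\epsilon(n+\sqrt{Mn})$. So $d(\hat\sigma)\le C\eta$, which settles this case.

\paragraph{Step 3: reduction to sparse layers.}
In the remaining cases with $x>1$, assign the edges of each layer at random to $\lceil x\rceil$ new layers. These are independent, and they follow a model of the same class with the same $\cL$. For $p=2$ this multiplies $M$ by at most $x_0+1$. For $p=1$ the new $M$ is at most $2\cL$, so $\cL\ge C_\epsilon n/\lambda^2$ implies $\cL\ge\sqrt{C_\epsilon/2}\,\sqrt{Mn}/\lambda$. We may therefore assume $x\le1$.

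Thin the data once more into two independent copies, and let $x$ now refer to one copy. With $C_*$ as large as we wish, the hypotheses give
\begin{equation}\label{cond}
Mx^p\lambda^{2p}\ge C_*n,\qquad\text{and, for the right column,}\qquad Mx^{2p}\lambda^{2p}\ge C_*J .
\end{equation}

For $r\le4$ we have $P(\ell_m\ge r)\asymp x^r$. Consider a family of $e^t$ statistics of the form $\sum_m1\{\ell_m\ge r\}\,\psi(\text{first $r$ edges of layer }m)$, with $|\psi|\le4$. Bernstein's inequality and a union bound give the following fact for $0<\beta\le1$.
\begin{itemize}
\item[($*$)] If $Mx^r\beta^2\ge C_\eta(1+t)$, then with probability at least $1-\eta$ all these statistics are within $\eta\beta Mx^r$ of their means.
\end{itemize}
For $k\in\{1,2\}$ we use the scores
\[
S_k(\sigma)=\sum_m1\{\ell_m\ge2k\}\prod_{s=1}^k\sigma_{i_{2s-1}}(\sigma_{j_{2s-1}}-\sigma_{j_{2s}}),\qquad
\E S_k(\sigma)=\sum_mP(\ell_m\ge2k)\,\Gamma_m(\sigma)^k .
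\]

\paragraph{Step 4: screening.}
On the first copy, compute
\[
T(v)=\frac1{Mx^p}\sum_m1\{\ell_m\ge p\}\prod_{s=1}^pv_{i_s}v_{j_s},\qquad
\bar T(v):=\E T(v)=\frac1{Mx^p}\sum_mP(\ell_m\ge p)\,F_m(v,v)^p .
\]
The function $T-\bar T$ is the diagonal of a form that is linear in each of $2p$ vectors. On the cube, the absolute value of this form is largest at sign vectors. So ($*$) and (\ref{cond}) show that, with probability at least $1-\eta$,
\begin{equation}\label{dev}
|T(v)-\bar T(v)|\le\eta\lambda^p\qquad\text{for all }v\in[-1,1]^n .
\end{equation}
We work on this event. Let $\mathcal W$ be the set of $w\in\mathbb R^n$ such that $1/4\le|w_i|\le3$ for all $i$, $\sgn w\in\mathcal Z$, and
\begin{equation}\label{feas}
c_3(\gamma\lambda)^p\langle w,v\rangle^{2p}\le T(v)+\eta\lambda^p\qquad\text{for all }v\in[-1,1]^n .
\end{equation}
Here $c_3$ is a small absolute constant. Write $\lambda_m^+$ and $\lambda_m^-$ for the positive and negative parts of $\lambda_m$. We distinguish two cases.

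\emph{Case (i): $\avg\lambda_m^+\ge\gamma\lambda$.} This always holds when $p=1$. If $\lambda_m\ge0$, the least eigenvalue of $\pi^{(m)}$ is at least $\lambda_m/4$. Then (\ref{bil}) gives $F_m(v,v)\ge c\lambda_m\langle\theta^{(m)}z,v\rangle^2$. Layers with $\lambda_m<0$ occur only when $p=2$, and then they contribute nonnegative terms to $\bar T$. Put $w^*=\sum_m\lambda_m^+\theta^{(m)}z/\sum_m\lambda_m^+$. Jensen's inequality gives
\[
\bar T(v)\ge c\big(\avg\lambda_m^+\langle\theta^{(m)}z,v\rangle^2\big)^p\ge c(\gamma\lambda)^p\langle w^*,v\rangle^{2p}.
\]
Thus $w^*\in\mathcal W$, and $\sgn w^*=z$.

\emph{Case (ii): $\avg\lambda_m^+<\gamma\lambda$.} Now $p=2$ and $\avg\lambda_m^-\ge\lambda/2$. Let $\sigma^-$ minimize $S_1$ on the first copy over all labelings. By (\ref{gam}) and (\ref{gap}),
\[
\E S_1(\sigma)-\E S_1(z)\ge Mx^2\lambda\,(c\,d(\sigma)-C\gamma).
\]
Apply ($*$) with $r=2$, $\beta=\lambda$ and $t=n\log2$, which (\ref{cond}) permits. It gives $d(\sigma^-)\le C\gamma$ with probability at least $1-\eta$.

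\paragraph{Step 5: the size of $\mathcal W$.}
Let $\Pi$ be the orthogonal projection onto the complement of the span of $\theta\mathbf1_+$ and $\theta\mathbf1_-$. Define the seminorm
\[
\|v\|_*=\Big(\avg\big\{\langle\theta u^{(m)}\mathbf1_+,v\rangle^4+\langle\theta u^{(m)}\mathbf1_-,v\rangle^4\big\}\Big)^{1/4}\le C\delta\|v\| .
\]
Both objects are used only in the analysis. If $v=\Pi v$, the entries of $a_m(v)$ are $\langle\theta u^{(m)}\mathbf1_\pm,v\rangle$. Hence $\bar T(v)\le C\|v\|_*^{2p}$.

Take $w,w'\in\mathcal W\cup\{0\}$ and $v=\Pi(w-w')$. The two spanning vectors are bounded, have disjoint supports, and have norms at least $1/4$. So $\max_i|v_i|\le C$. Apply (\ref{dev}) and (\ref{feas}) to $v/C$. They bound both $|\langle w,v\rangle|$ and $|\langle w',v\rangle|$ by $C_\gamma(\|v\|_*/\sqrt\lambda+\eta^{1/4})$. Since $\|v\|^2=\langle w-w',v\rangle$, we obtain
\begin{equation}\label{key}
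\|\Pi(w-w')\|^2\le C_\gamma\big(\|\Pi(w-w')\|_*/\sqrt\lambda+\eta^{1/4}\big).
\end{equation}
This holds in both cases of Step 4.

\paragraph{Step 6: the left column.}
Suppose that $\delta^2\le\sqrt\eta\,\lambda$. Taking $w'=0$ in (\ref{key}) gives $\|\Pi w\|^2\le C_\gamma\eta^{1/4}\le\gamma/16$ for every $w\in\mathcal W$. As $|w_i|\ge1/4$, the signs of $w$ and $w-\Pi w$ differ on a fraction at most $\gamma<1/4$ of the nodes.

The sign of $w-\Pi w$ is constant on each module. Since both $z$ and $\sgn w$ lie in $\mathcal Z$, these two constants must be nonzero and opposite. So $d(\sgn w)\le\gamma$.

Output $\sgn w$ for any $w\in\mathcal W$ if this set is nonempty, and $\sigma^-$ otherwise. If $\mathcal W$ is empty, we are in case (ii). Either way $d(\hat\sigma)\le C\gamma$.

\paragraph{Step 7: the right column.}
Suppose that $\delta^2\ge\lambda$. We use the dual Sudakov inequality \citep{ptj86}. It states that, for a seminorm $\|\cdot\|_*$ on a Euclidean space with standard Gaussian vector $g$, the unit ball is covered by $\exp(C(\E\|g\|_*)^2/s^2)$ balls of $\|\cdot\|_*$-radius $s$.

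Here $\langle g,v\rangle$ is normal with variance $\|v\|^2$, so $\E\|g\|_*\le(\E\|g\|_*^4)^{1/4}\le C\delta$. The set $\Pi\mathcal W$ lies in the Euclidean ball of radius $3$, and $(I-\Pi)\mathcal W$ lies in a disc of radius $3$ in a plane. We can therefore divide $\mathcal W$ into $\exp(C_\eta\delta^2/\lambda)$ pieces such that, within each piece,
\[
\|\Pi(w-w')\|_*\le\eta^{1/4}\sqrt\lambda,\qquad\|(I-\Pi)(w-w')\|^2\le\eta^{1/4}.
\]
By (\ref{key}), two vectors in one piece satisfy $\|w-w'\|^2\le C_\gamma\eta^{1/4}\le\gamma/4$. Their signs then differ on a fraction at most $\gamma$ of the nodes.

Choose a maximal subset of $\{\sgn w:w\in\mathcal W\}$ whose members pairwise differ on more than a fraction $\gamma$ of the nodes. If $p=2$, add $\sigma^-$. Call this list $\mathcal C$. It depends only on the first copy of the data. Each piece supplies at most one member, and $|\mathcal C|\le2^n$. Hence $\log|\mathcal C|\le C_\eta J$. By Step 4, the list contains some $\sigma_0$ with $d(\sigma_0)\le C\gamma$.

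Let $\hat\sigma$ maximize $S_p$ over $\mathcal C$, computed on the second copy. Put $V_p=\E S_p(z)$. By (\ref{gam}), (\ref{gap}) and Jensen's inequality,
\[
V_p\ge cMx^{2p}\lambda^p,\qquad V_p-\E S_p(\sigma)\asymp V_p\,d(\sigma).
\]
Conditionally on the first copy, apply ($*$) with $r=2p$, $\beta=\lambda^p$ and $t=\log|\mathcal C|$. The second part of (\ref{cond}) permits this. With probability at least $1-\eta$, all scores in the list are within $C\eta V_p$ of their means. Comparing $\hat\sigma$ with $\sigma_0$ gives $d(\hat\sigma)\le C(d(\sigma_0)+\eta)\le C\gamma$. The total failure probability is at most $3\eta$. \qed

\end{document}
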